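# The Optimal Second Term in Generalized Logarithmic Sobolev Inequalities with Power Moduli

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $p>2$ and $q=p/(p-1)$. If $V$ has modulus of convexity $|x|^p/p$, then $e^{-V}$ satisfies a generalized logarithmic Sobolev inequality with energy $t^q/q$. We determine how much this energy can be lowered for large $t$, uniformly over such potentials. The threshold is the additive constant $2(2-q)$. If moreover $|x|^p$ is a modulus of monotonicity, the threshold jumps to $\kappa_pt^{q/3}$, where $\kappa_p$ is the value of a one-dimensional variational problem. Examples show that no larger multiple of these terms can be subtracted. Every smaller multiple can, in all dimensions, if the energy may be raised on a bounded range away from the origin. In particular, the Bobkov–Ledoux constant is optimal for both classes.

## 1. Introduction

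A probability measure $\eta$ on a convex set $\Omega\subset\mathbb R^d$ satisfies the generalized logarithmic Sobolev inequality with energy $G$ when
$$\int_\Omega g\log g\,d\eta\le\int_\Omega G(|\nabla\log g|)\,g\,d\eta\tag{1}$$
for every positive $g\in C^1(\Omega)$ with $\int g\,d\eta=1$. If $\eta\propto e^{-V}$ and $V$ has modulus of convexity $|x|^p/p$, one may take $G(t)=t^q/q$. This is due to Bobkov and Ledoux [5], and Cordero-Erausquin, Gangbo and Houdré [8] gave a transport proof.

Caillet and Coudreuse [6] recently found another proof through the JKO scheme. Their general criterion also involves the modulus of monotonicity of $\nabla V$, but in the power case this second modulus disappears from their final inequality. This raises two questions: can $t^q/q$ be lowered, and does the second modulus matter? We answer both for large gradients. The leading term is optimal, and the two moduli separate at the next order.

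### 1.1. Statement of the Main Result

We use the following notation throughout.

- $p>2$, $q=p/(p-1)$, $\sigma(x)=|x|^p/p$ and $\sigma^*(z)=|z|^q/q$. On the line, $m=\sigma'$.
- For $\beta\in[0,1]$, the class $\mathcal C_\beta(d)$ consists of the pairs $(\Omega,V)$, with $\Omega\subset\mathbb R^d$ compact and convex with non-empty interior and $V\in C^1(\Omega)$, such that for all $x,y\in\Omega$
$$V(y)\ge V(x)+\nabla V(x)\cdot(y-x)+\sigma(y-x),$$
$$(\nabla V(x)-\nabla V(y))\cdot(x-y)\ge\beta|x-y|^p.$$
We write $\eta=e^{-V}/Z$ for the associated probability measure, and identify measures with their densities.
- An *energy* is a continuous non-decreasing $G:[0,\infty)\to[0,\infty)$. It is *admissible* for a class if (1) holds for all its members.
- $\varphi(s)=s-s^{p-1}$ on $[0,1]$, and
$$\kappa_p=\inf_{0\le J\in H^1_0(0,1)}\mathcal K(J),\qquad \mathcal K(J)=\int_0^1\Big(\frac{J'^2}{2(p-1)}+\frac{\varphi}{J}\Big)ds.$$

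**Theorem 1.1.** *Let $p>2$ and $\beta\in[0,1]$, and set*
$$\gamma_\beta(t)=\begin{cases}2(2-q)&\text{if }\beta<1,\\ \kappa_p\,t^{q/3}&\text{if }\beta=1.\end{cases}$$

1. *For every $d\ge1$, every energy $G$ admissible for $\mathcal C_\beta(d)$ satisfies*
$$\liminf_{t\to\infty}\frac{t^q/q-G(t)}{\gamma_\beta(t)}\le1.$$
2. *For every $c\in(0,1)$ there is an energy $G$, admissible for $\mathcal C_\beta(d)$ for all $d$, such that $G(t)=t^q/q$ for $t\le1/2$ and*
$$G(t)=t^q/q-c\,\gamma_\beta(t)\quad\text{for all large }t.$$

In Section 4 we show that no non-decreasing function of the $q$-Fisher information improves the Bobkov–Ledoux bound on these classes. We also show that the criterion of [6] cannot produce the inequalities of part 2.

### 1.2. A Remark on the scope of the result

A modulus of monotonicity $\beta|x|^p$ integrates to a modulus of convexity $\beta\sigma$. Hence, up to a dilation, the range $\beta\in[0,1]$ covers all pairs of $p$-power moduli, and $\mathcal C_1$ is defined by the monotonicity condition alone. For $p=2$ both thresholds vanish, in agreement with the Gaussian equality cases.

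The theorem concerns classes of potentials, and a particular measure may satisfy a better inequality. The energies of part 2 may exceed $t^q/q$ on a bounded interval. We do not decide the endpoint $c=1$.

### 1.3. Comparison with the Literature

The closest results are those of [5, 6, 8], which all give the energy $t^q/q$. Gentil [10] obtained an inequality with a position-dependent energy. For certain potentials on the line, he deduced energies which are quadratic near the origin. Milman and Sodin [14] proved an isoperimetric inequality by localization, and recovered the Bobkov–Ledoux inequality up to universal constants. Barthe and Kolesnikov [3], and recently Wu and Zhang [15], derived $q$-log-Sobolev inequalities from integrability or concentration assumptions, again up to multiplicative constants.

Remainder terms have been studied for Gaussian and strongly log-concave measures [4, 12], and for the Euclidean $L^p$ inequality [2]. We know of no earlier determination of the second term for $p>2$, and we have not found the optimality of the first term in print.

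Our proof starts from the transport argument of [7, 8], keeping its remainder as in [3, 4]. We then test the moduli along *decreasing* couplings. This is akin to the use of reflection in two-point estimates such as [1].

### 1.4. The classical transport proof

Let $\Omega=[a,b]$, $\rho=g\eta$ and $z=(\log g)'=\rho'/\rho+V'$. Let $T$ be the increasing map sending $\rho$ to $\eta$, so that $T'=\rho/\eta(T)$, and put $v=x-T$. The functions
$$Y(z,v)=\sigma^*(z)+\sigma(v)-zv,$$
$$N(x,y)=V(y)-V(x)+V'(x)(x-y)-\sigma(x-y)$$
are non-negative, and so is each of the three terms of
$$\Delta=Y(z,v)+N(x,T)+(T'-1-\log T').$$
Since $\log g=\log T'+V-V(T)$, we have
$$\Delta\,\rho=(\sigma^*(z)-\log g)\rho-(v\rho)'.\tag{2}$$
As $v(a)=v(b)=0$, the deficit is
$$\mathscr D:=\int\sigma^*(z)\,d\rho-\int g\log g\,d\eta=\int\Delta\,d\rho\ge0.$$

Our task is to find how small $\mathscr D$ can be when $z$ is large. Heuristically, for $\beta=1$, a bump $\rho$ of width $\tau$ at distance $L$ from the minimum of $V$ pays $L^{2-p}\tau^{-2}$ in $Y$ and $L^{p-1}\tau$ in $N$. The best compromise costs $L^{p/3}\approx|z|^{q/3}$.

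## 2. Preliminaries

### 2.1. Reduction to dimension one

We use the localization lemma of Lovász and Simonovits [13], as stated in [11]. If $f_1,f_2$ are lower semi-continuous and integrable on $\mathbb R^d$ with positive integrals, then there are $x_0,x_1\in\mathbb R^d$ and an affine $l:[0,1]\to[0,\infty)$ such that
$$\int_0^1f_i((1-t)x_0+tx_1)\,l(t)^{d-1}dt>0,\qquad i=1,2.$$

**Lemma 2.1.** *An energy is admissible for $\mathcal C_\beta(d)$ if and only if it is admissible for $\mathcal C_\beta(1)$.*

*Proof.* Let $(\Omega,V)\in\mathcal C_\beta(1)$. On bounded sets, $(h_1^2+|h'|^2)^{p/2}\le|h_1|^p+C|h'|^2$. Hence $V(x_1)+A|x'|^2$ on $\Omega\times[-1,1]^{d-1}$ belongs to $\mathcal C_\beta(d)$ for large $A$. Testing on functions of $x_1$ gives one implication.

Conversely, let $G$ be admissible for $\mathcal C_\beta(1)$ and suppose that (1) fails in dimension $d$. After multiplying $g$ by a constant slightly below $1$, both
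$$f_1=(1-g)\eta,\qquad f_2=\big(\log g-G(|\nabla\log g|)\big)g\eta$$
have positive integral. Extend them by $0$ outside $\Omega$, replace them by $\min(f_i,0)$ on $\partial\Omega$, and apply localization.

The resulting segment meets the interior of $\Omega$. It is not a point, because $f_1>0$ forces $f_2<0$. Shrinking it, we may assume that it lies in $\Omega$ and that $l>0$. The potential $V-(d-1)\log l$ on it belongs to $\mathcal C_\beta(1)$. Let $\nu$ be the associated probability measure. Then $\bar g=\int g\,d\nu<1$, and since $G$ is non-decreasing,
$$\int g\log g\,d\nu\le\int G(|\nabla\log g|)g\,d\nu+\bar g\log\bar g.$$
This contradicts the positivity of the integral of $f_2$ along the segment. ∎

From now on $d=1$, except in the statements of Section 4.

### 2.2. The constant $\kappa_p$

**Lemma 2.2.** *We have $0<\kappa_p<\infty$, and the infimum may be restricted to*
$$J=J_1+\delta\,(s(1-s))^{2/3},\qquad 0\le J_1\in C_c^\infty(0,1),\quad\delta>0.\tag{3}$$
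*For each $\varepsilon>0$ there is a continuous, piecewise $C^1$, non-increasing $f$ on $[0,1]$ such that*
$$\int_0^1f=0,\qquad\int_0^1\Big(2\sqrt{-f'\varphi}-\frac{p-1}2f^2\Big)\ge\kappa_p-\varepsilon.\tag{4}$$

*Proof.* Since $\mathcal K(s(1-s))<\infty$, the direct method gives a minimizer $J$, and $\kappa_p>0$. Passing to the concave envelope increases neither term of $\mathcal K$, so we may assume $J>0$ on $(0,1)$.

To obtain (3), add $\delta(s(1-s))^{2/3}\in H_0^1$ to $J$, then approximate $J$ in $H_0^1$. The second term of $\mathcal K$ converges by dominated convergence.

The Euler–Lagrange equation says that $f_*=J'/(p-1)$ satisfies $-f_*'=\varphi/J^2$. Differentiating $\mathcal K(tJ)$ at $t=1$ gives
$$\int\frac{J'^2}{p-1}=\int\frac\varphi J=\frac{2\kappa_p}3.$$
The second integral in (4) thus equals $\kappa_p$ for $f_*$. Extend $f_*$ by constants outside $[\delta,1-\delta]$, with $\delta$ small, and subtract its mean. ∎

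By Young's inequality and an integration by parts, the second integral in (4) never exceeds $\kappa_p$. Testing multiples of $\frac12-s$ for $f$, and of $s(1-s)$ for $J$, gives for instance $0.78<\kappa_3<0.83$.

### 2.3. The decreasing coupling

For $y\le x$ put $M(x,y)=V'(x)-V'(y)-m(x-y)$. Thus $V\in\mathcal C_1$ exactly when $M\ge0$. The next computation is a variant of Hoeffding's covariance formula.

**Lemma 2.3.** *Let $[0,L]\subset\Omega$. Let $\nu$ be a probability density on $\Omega\cap[L,(1+\ell)L]$, with distribution function $F$ and quantile function $X$. Then*
$$\iint_0^LM(x,y)\,dy\,d\nu(x)-L\int_0^1M(X(s),L(1-s))\,ds=(1+o(1))L^{p-1}\int\varphi(F)\,dx,$$
*where $o(1)\to0$ as $\ell\to0$, uniformly in $L$, $V$ and $\nu$.*

*Proof.* The terms in $V'$ cancel. With $\xi=X-L$, the left side is
$$L\int_0^1m(\xi(s)+Ls)\,ds-L\int_0^1\!\!\int_0^1m(\xi(s)+Lt)\,ds\,dt.$$
Insert $m(\xi(s)+Lt)=m(Lt)+\int_0^\infty\mathbf 1_{s>F(L+h)}\,m'(h+Lt)\,dh$ and integrate in $s$ and $t$. We get $L^{p-1}\int_0^{\ell L}\varphi_{h/L}(F(L+h))\,dh$, where
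$$\varphi_\alpha(s)=s\,m(1+\alpha)+(1-s)m(\alpha)-m(s+\alpha).$$
These functions vanish at $0$ and $1$, and tend to $\varphi$ in $C^1([0,1])$ as $\alpha\to0$. Since $\varphi\ge c_ps(1-s)$ with $c_p>0$, we have $\varphi_\alpha/\varphi\to1$ uniformly. ∎

## 3. Proof of Theorem 1.1

The argument has four steps.

1. We replace the displacement $v$ in (2) by a field $w$ of our choice.
2. We choose $w$ for each modulus, which gives the sharp gain up to an additive defect.
3. We remove the defect for small gradients, which proves part 2.
4. We construct examples, which prove part 1.

We write $B(x,h)=\sigma(x+h)-\sigma(x)-m(x)h$. In Sections 3.1–3.4, constants never depend on $\Omega$, $V$ or $g$.

### 3.1. Change of displacement

Let $I\subset\Omega$ be a non-degenerate compact interval. Its *base point* is the minimum point of $V$ on $T(I)$. We call $I$ *$R$-centred* if each of its endpoints is an endpoint of $\Omega$ or lies within distance $R$ of the base point.

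**Proposition 3.1 (Local gain).** *Let $c\in(0,1)$. There is $C$ such that, for every large $R$ and every $R'$ large enough in terms of $R$, the following holds. For $V\in\mathcal C_\beta$ and any $R$-centred $I$,*
$$\int_I\Delta\,d\rho\ge c\int_{I\cap\{|z|>R'\}}\gamma_\beta(|z|)\,d\rho-CR^{p/3}\rho(I\cap\{|z|\le R'\}).\tag{5}$$

To prepare the proof, normalize so that the base point is $0$ and $V(0)=0$. Fix $\varepsilon>0$ and set
$$\Psi(x,w)=wV'(x)-\sigma(w)-V(x),\qquad D(x)=\Psi(x,x)=N(x,0)\ge0,$$
$$P=-\log\frac{\rho}{\eta(0)}=V(T)-\log T',\qquad Q[w]=\Psi(x,w)-w'+P+\varepsilon\Delta.$$
The function $\Psi$ is concave in $w$. Since $V(T)\ge0$ on $I$ and $\log t\le\varepsilon(t-1-\log t)+C_\varepsilon$, we have
$$P+\varepsilon\Delta\ge-C_\varepsilon\quad\text{on }I.\tag{6}$$

**Lemma 3.2.** *Let $w$ be Lipschitz on $I$, with $xw(x)\ge0$, and $w(x)=x$ for $|x|\le R$. Then*
$$(1+\varepsilon)\int_I\Delta\,d\rho\ge\int_I\big(Y(z,w)+Q[w]\big)\,d\rho.$$

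*Proof.* As $\log g=V-P$, identity (2) reads
$$\Delta\,\rho=\big(Y(z,w)+\Psi(x,w)-w'+P\big)\rho+((w-v)\rho)'.$$
At an endpoint of $I$ in $[-R,R]$ we have $w-v=T$, and $0\in T(I)$. Any other endpoint is an endpoint of $\Omega$, where $v=0$. In both cases $w-v\le0$ on the left and $w-v\ge0$ on the right. ∎

The choice $w=x$, $\varepsilon=1$ gives, with an absolute constant $C_0$,
$$\int_IY(z,x)\,d\rho\le2\int_I\Delta\,d\rho+C_0\,\rho(I).\tag{7}$$
Below we describe $w$ for $x>R$. The construction for $x<-R$ is its mirror image.

### 3.2. The gain from the modulus of convexity

*Proof of Proposition 3.1 for $\beta<1$.* Let $S$ be the decreasing map sending $\rho|_I$ to $\eta|_{T(I)}$, and let $W=V(S)\ge0$. Then $P=W-\log|S'|$. From $V(y/2)\le V(y)/2$ we get $\int_{T(I)}e^{-V/2}\le2\int_{T(I)}e^{-V}$, that is,
$$\int_Ie^{W/2}d\rho\le2\rho(I).\tag{8}$$

Let $x\in I$ with $x>R$. Then $b\in I$, so $V$ is minimal on $[0,b]$ at $0$, and $V(x)\ge\sigma(x)$. Define
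$$u=(qV(x))^{1/p}\ge x/2,\qquad k=V'(x)-m(u).$$
Direct computation gives
$$\Psi(x,u+h)=(u+h)k-B(u,h),\qquad u'=(q-1)\Big(1+\frac k{m(u)}\Big).$$
Since $\Psi(x,x)\ge0$, we have $xk\ge B(u,x-u)$. So $k\ge0$ and, for large $R$,
$$uk\ge(u-x)^2.\tag{9}$$

Now let $h(x)$ be the truncation of $u-x+S$ to $[-1,1]$. Then $u-h$ lies between $u$ and $x-S$. We have $\Psi(x,u)\ge0$ and $\Psi(x,x-S)=N(x,S)-W\ge-W$. By concavity,
$$B(u,-h)\le(u-h)k+W.\tag{10}$$

Fix $\lambda\in(0,1)$, and put
$$\hat w=u+\lambda h,\qquad\delta=\frac{1-\lambda}3,\qquad a_\lambda=(1+\lambda)(2-q)+\log\lambda.$$
For large $R$, Taylor's formula gives $B(u,\lambda h)\le\lambda B(u,-h)$. With (10), this yields
$$\Psi(x,\hat w)\ge\big((1-\lambda)u+2\lambda h\big)k-W\ge2\delta uk+\frac{2k}{m(u)}-W.\tag{11}$$

We distinguish two regions.

- Where $|h|<1$, we have $\hat w'=(1+\lambda)u'-\lambda-\lambda|S'|$. Using (11) and $\lambda t-\log t\ge1+\log\lambda$, we obtain $Q[\hat w]\ge a_\lambda+2\delta uk$.
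- Almost everywhere on $\{|h|=1\}$ we have $\hat w'=u'$. Then (6) and (11) give $Q[\hat w]\ge2\delta uk-W-1-C_\varepsilon$, while (10) gives $2uk\ge\frac12(R/2-1)^{p-2}-W$.

In both regions, with a constant $K_R$ tending to infinity with $R$,
$$Q[\hat w]\ge a_\lambda+\delta uk-(2W-K_R)_+.$$

Take $w=x+\chi(\hat w-x)$, where $\chi=\min(1,(x-R)_+)^2$. By concavity,
$$Q[w]\ge\chi Q[\hat w]+(1-\chi)Q[x]-\chi'\,(|u-x|+1).$$
Here $Q[x]\ge-1-C_\varepsilon$. The derivative $\chi'$ is supported in $[R,R+1]$ and $\chi'\le2\sqrt\chi$, so (9) gives
$$\delta\chi uk-\chi'(|u-x|+1)\ge-(2+1/\delta)\mathbf 1_{[R,R+1]}.$$
By (8), $\int_I(2W-K_R)_+d\rho\le\varepsilon\rho(I)$ for large $R$. Lemma 3.2 therefore gives
$$(1+\varepsilon)\int_I\Delta\,d\rho\ge(a_\lambda-\varepsilon)\rho(I)-C\rho(I\cap\{|x|\le2R\}),$$
with $C$ independent of $R$.

Choose $R'$ so that $\varepsilon Y(z,x)\ge C$ whenever $|x|\le2R$ and $|z|>R'$. By (7),
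$$(1+3\varepsilon)\int_I\Delta\,d\rho\ge\big(a_\lambda-(1+C_0)\varepsilon\big)\rho(I)-C\rho(I\cap\{|z|\le R'\}).$$
Since $a_\lambda\to2(2-q)$ as $\lambda\to1$, this proves (5). ∎

### 3.3. The gain from the modulus of monotonicity

*Proof of Proposition 3.1 for $\beta=1$.* Take $f$ as in (4), and let $\ell>0$ be small. For $j\ge0$ put $L_j=R(1+\ell)^j$. Let $\chi_j$ be the piecewise affine hat function supported in $[L_j,L_{j+2}]$ with $\chi_j(L_{j+1})=1$. Then $\sum\chi_j\le1$, with equality on $[L_1,\infty)$.

Discard the indices for which $\chi_j$ vanishes on $I$. Let $\rho_j$ be the probability density proportional to $\chi_j\rho\mathbf 1_I$, with distribution function $F_j$. Define
$$\theta_j=L_j^{1-p/3}f(F_j),\qquad w=x+\sum_j\chi_j\theta_j.$$
If $R$ is large in terms of $f$ and $\ell$, then $w>0$ for $x>R$, and $\sum|\chi_j'\theta_j|\le1$. With $e=V'-m$, concavity and (6) give
$$Q[w]\ge\sum_j\chi_j\big(D+\theta_je-B(x,\theta_j)-\theta_j'\big)-C_\varepsilon-2.\tag{12}$$

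We estimate each bracket against $\rho_j$, dropping the index from $L$, $F$ and $\theta$. Below, $o(1)$ is uniformly small when $\ell$ is small and $R$ is large.

Since $D(x)=\int_0^xM(x,y)\,dy$ and $M\ge0$, Lemma 2.3 gives
$$\int D\,d\rho_j\ge(1-o(1))L^{p-1}\int\varphi(F)\,dx.\tag{13}$$

For $L\le x'<x$, convexity of $V$ gives
$$0\le L(V'(x)-V'(x'))\le D(x)-D(x')+\sigma(x)-\sigma(x').$$
Thus $|e(x)-e(x')|\le D(x)/L+CL^{p-2}(x-x')$ on the support of $\rho_j$. Moreover,
$$\iint|x-x'|\,d\rho_j\,d\rho_j=2\int F(1-F)\,dx\le C\int\varphi(F)\,dx.$$
As $\int\theta\,d\rho_j=0$, we deduce from (13) that
$$\Big|\int\theta e\,d\rho_j\Big|\le\|\theta\|_\infty\iint|e(x)-e(x')|\,d\rho_j\,d\rho_j\le C\|f\|_\infty L^{-p/3}\int D\,d\rho_j.$$

For the remaining terms,
$$\int B(x,\theta)\,d\rho_j\le(1+o(1))\frac{p-1}2L^{p/3}\int_0^1f^2,$$
$$-\int\theta'\,d\rho_j=L^{1-p/3}\int|f'(F)|\rho_j^2\,dx.$$
The arithmetic–geometric mean inequality gives
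$$L^{p-1}\varphi(F)+L^{1-p/3}|f'(F)|\rho_j^2\ge2L^{p/3}\sqrt{|f'(F)|\varphi(F)}\;\rho_j.$$
By (4), the $j$-th bracket in (12) therefore has mean at least $(\kappa_p-2\varepsilon)L_j^{p/3}$. Summing over $j$ and over both sides of the origin, Lemma 3.2 yields
$$(1+\varepsilon)\int_I\Delta\,d\rho\ge(\kappa_p-3\varepsilon)\int_I|x|^{p/3}d\rho-CR^{p/3}\rho(I).$$

By homogeneity, $Y(z,x)\ge c_\varepsilon|z|^q$ with $c_\varepsilon>0$ wherever $|z|^{q/3}>(1+\varepsilon)|x|^{p/3}$. Hence
$$|z|^{q/3}\le(1+\varepsilon)|x|^{p/3}+\varepsilon Y(z,x)+C'_\varepsilon.$$
Using (7) and taking $\varepsilon$ small, we obtain for some $c'\in(c,1)$
$$\int_I\Delta\,d\rho\ge c'\int_I\gamma_1(|z|)\,d\rho-CR^{p/3}\rho(I).$$
This gives (5) as soon as $(c'-c)\gamma_1(R')\ge CR^{p/3}$. ∎

### 3.4. Removing the defect at small gradients

*Proof of Theorem 1.1, part 2.* We shall find $R'>1$ and $K$ such that, for all $V\in\mathcal C_\beta$ and all $g$,
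$$\int\Delta\,d\rho\ge c\int_{|z|>R'}\gamma_\beta(|z|)\,d\rho-K\rho(1<|z|\le R').\tag{14}$$
Any energy lying above $\sigma^*+K\mathbf 1_{(1,R']}-c\gamma_\beta\mathbf 1_{(R',\infty)}$ is then admissible, and one can be chosen of the required form. Lemma 2.1 gives all dimensions.

Inequality (14) is additive over subsets of $\Omega$. On $\{v=0\}$ it holds pointwise for large $R'$, since $\Delta\ge\sigma^*(z)$ there. Each component of $\{v\ne0\}$ has equal $\rho$- and $\eta$-mass, and conditioning on it leaves $g$, $T$ and $\Delta$ unchanged. After a reflection, we may thus assume $v\ge0$ on $\Omega$.

Let $0$ now denote the minimum point of $V$ on $\Omega$, and put $\varepsilon_R=e^{-\sigma(R/4)}$. For $y\ge0$ we have $V(y+R/4)\ge V(y)+\sigma(R/4)$ whenever both points lie in $\Omega$. So, for large $R$,
$$\eta([y+R/4,\infty))\le2\varepsilon_R\,\eta([y,y+R/4]),\tag{15}$$
and symmetrically on the left of $0$.

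Let $\tilde v(y)=T^{-1}(y)-y$ and $A=\{\tilde v\ge R\}$. Since $T^{-1}$ increases, $\tilde v\ge R/2$ on $[y,y+R/2]\subset\Omega$ for each $y\in A$. If $-R/4\in A$, we select the single interval $I=\Omega$. Otherwise we select at most two.

- If $A$ meets $(-R/4,b]$, let $y_+$ be its first point there, and select $I_+=T^{-1}([y_+,b])$. Its left endpoint is $y_++R$, and its base point is $\max(y_+,0)$.
- If $A$ meets $[a,-R/4)$, let $y_-$ be its last point there, and select $I_-=T^{-1}([a,y_-])$. Its right endpoint is $y_-+R$, and its base point is $y_-$.

The selected intervals are disjoint and $R$-centred, and $v<R$ outside their union $U$.

For $I=\Omega$, $I_+$ and $I_-$ respectively, we have $\tilde v\ge R/2$ on
$$[-R/4,R/4],\qquad[y_+,\max(y_+,0)+R/4],\qquad[y_-,y_-+R/4].$$
Hence (15) gives
$$\rho(U\cap\{v<R/2\})\le4\varepsilon_R\,\rho(v\ge R/2).$$
From $\Delta\ge Y(z,v)$ we also get $\rho(v\ge R/2,\ |z|\le1)\le CR^{-p}\mathscr D$. Together these imply
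$$\rho(U\cap\{|z|\le1\})\le CR^{-p}\mathscr D+4\varepsilon_R\,\rho(|z|>1).$$

Apply Proposition 3.1 with some $c'\in(c,1)$ on the selected intervals. Enlarge $R'$ so that $Y(z,v)\ge\gamma_\beta(|z|)$ for $|z|>R'$ and $|v|\le R$, which handles $\Omega\setminus U$. We find
$$(1+CR^{-2p/3})\mathscr D\ge c'\int_{|z|>R'}\gamma_\beta(|z|)\,d\rho-CR^{p/3}\Big(\rho(1<|z|\le R')+\varepsilon_R\,\rho(|z|>1)\Big).$$
Since $R^{p/3}\varepsilon_R\to0$ and $\gamma_\beta\ge\gamma_\beta(1)>0$ on $[1,\infty)$, a large $R$ gives (14). ∎

### 3.5. Extremal examples and end of the proof

*Proof of part 1 for $\beta=1$.* Take $J$ of the form (3), let $L\to\infty$, and put
$$\tau=L^{1-2p/3},\qquad X(s)=L+\tau\int_0^s\frac{dt}{J(t)},\qquad r(s)=X(s)-L(1-s).$$
On $\Omega=[0,X(1)]$ define $V$ by $V(0)=V'(0)=0$ and
$$V''(X(s))=V''(L(1-s))=m'(r(s)),\qquad0\le s\le1.$$

We first check that $V\in\mathcal C_1$. Since $V''(x)\ge m'(|x-L|)$, we have $M\ge0$ for two points on the same side of $L$. Differentiation in $s$ shows that $M(X(s),L(1-s))=0$. Finally,
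$$\partial_tM(X(s),L(1-t))=L\big[m'(r(t))-m'(X(s)-L(1-t))\big]$$
has the sign of $t-s$. So $M\ge0$ for points on opposite sides as well.

Let $\rho$ have quantile function $X$, so that $\rho(X(s))=J(s)/\tau$. It is $C^1$ on $\Omega$, and vanishes on $[0,L]$ and at $X(1)$. With $D(x)=\int_0^xM(x,y)\,dy$, an integration by parts gives
$$\mathscr D=\int\big(Y(z,x)+D\big)\,d\rho-1-\int\rho\log\rho\,dx-\log Z.$$
For large $L$ the support of $\rho$ has length less than $1$, so $\int\rho\log\rho\ge0$. Also $-\log Z\le C\log L$, because $V'\le m(2L)$.

The part $\int_L^xM\,dy$ of $D$ is $O(L^{p-2}\tau^2)=o(1)$. In Lemma 2.3 the second term on the left vanishes. Hence
$$\int D\,d\rho=(1+o(1))L^{p/3}\int_0^1\frac\varphi J.$$

The function $V'-m$ vanishes at $X(1)$, so it is $O(L^{p-2}\tau)$ on the support of $\rho$. At $x=X(s)$ we therefore have, uniformly in $s$,
$$\frac z{m(x)}-1=(1+o(1))L^{-p/3}\big(J'(s)+o(1)\big).$$
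Now $Y(z,x)=x^pY(z/m(x),1)$. Moreover $Y(1+t,1)\le Ct^2$ on $\mathbb R$, and $Y(1+t,1)\sim t^2/(2(p-1))$ at $0$. Dominated convergence and Fatou's lemma give
$$\mathscr D\le(\mathcal K(J)+o(1))L^{p/3},\qquad\int|z|^{q/3}d\rho\ge(1-o(1))L^{p/3}.\tag{16}$$

Suppose that an admissible $G$ satisfies $G\le\sigma^*-c\gamma_1$ for large arguments, with $c>0$. Then $G\le\sigma^*-c\gamma_1+C$ everywhere. Apply (1) to the positive density $(1-t)g+t$, where $g=\rho/\eta$. Its $q$-Fisher information $\int|z|^qd\rho$ is at most that of $g$. Letting $t\to0$ and using Fatou's lemma, we get
$$c\kappa_p\int|z|^{q/3}d\rho\le\mathscr D+C.$$
By (16), $c\kappa_p\le\mathcal K(J)$. Lemma 2.2 gives $c\le1$. ∎

For $\beta<1$ we need the following potential, which is constructed in Appendix A.

**Lemma 3.3.** *Let $\beta<1$ and $\Lambda>2p-3$. There is a smooth $V\in\mathcal C_\beta$, on an interval $\Omega$ containing $[0,1]$ in its interior, such that*
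$$V(0)=V'(0)=0,\qquad V''(0)=\Lambda,$$
$$V(1)=1/q,\qquad V'(1)=V''(1)=1,\qquad V'''(1)=2(p-2).$$

*Proof of part 1 for $\beta<1$.* Put $n=L^p$. The potential $V_L(x)=nV(x/L)$ on $L\Omega$ belongs to $\mathcal C_\beta$. Let $\rho$ be the law of $x=L(1+\xi/\sqrt n)$, where $\xi$ is centred Gaussian with variance $1/\Lambda$, conditioned on $x\in L\Omega$. The conditioning changes the moments of $\xi$ by exponentially small amounts. We have
$$z=L^{p-1}\Big(1+\frac{(1-\Lambda)\xi}{\sqrt n}+\frac{(p-2)\xi^2}n+O\big(|\xi|^3n^{-3/2}\big)\Big),$$
$$\sigma^*(z)-V_L(x)=-\Lambda\sqrt n\,\xi+\Big(p-2+\frac{(\Lambda-1)^2}{2(p-1)}-\frac12\Big)\xi^2+O\big(|\xi|^3n^{-1/2}\big).$$
Laplace's method gives $Z\sim L\sqrt{2\pi/(n\Lambda)}$, so $\int\rho\log\rho+\log Z\to-\frac12$. Consequently
$$\lim_{L\to\infty}\mathscr D=\frac1{2\Lambda}\Big(2(p-2)+\Lambda-1+\frac{(\Lambda-1)^2}{p-1}\Big).$$
As $\Lambda\downarrow2p-3$, this tends to $2(p-2)/(p-1)=2(2-q)$.

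Suppose that $G$ is admissible and $G\le\sigma^*-\gamma$ for large arguments, for a constant $\gamma$. Since $|z|\to\infty$ in probability, (1) forces $\gamma\le\lim\mathscr D$. Hence $\gamma\le2(2-q)$. With Lemma 2.1, this completes the proof of Theorem 1.1. ∎

## 4. Applications

### 4.1. Optimality of the Bobkov–Ledoux inequality

By part 1 and a dilation, the constant $1/(q\alpha^{q-1})$ of [5, 6, 8] for the modulus $\alpha|x|^p/p$ cannot be lowered, in any dimension. Nor is there a non-linear improvement.

**Corollary 4.1.** *Let $\beta\in[0,1]$ and $d\ge1$. Suppose that a non-decreasing $\Phi$ satisfies*
$$\int g\log g\,d\eta\le\Phi\Big(\int\sigma^*(\nabla\log g)\,g\,d\eta\Big)$$
*for all members of $\mathcal C_\beta(d)$ and all $g$ as in (1). Then $\Phi(t)\ge t$ for all $t>0$.*

*Proof.* We use a mixture, as in the Gaussian examples of [9]. The product construction in Lemma 2.1 reduces the claim to $d=1$.

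Let $g_L$ be the density of the first example in Section 3.5, and let $E_L=\int\sigma^*(z)\,d\rho$. Then $E_L\ge(1-o(1))L^p/q$, and the entropy of $g_L$ is at least $E_L-CL^{p/3}$.

Take $g=1-\delta+\delta g_L$ with $\delta=t/E_L$. The argument of $\Phi$ is then at most $t$. By superadditivity of $s\log s$, the entropy of $g$ is at least
$$\delta(E_L-CL^{p/3})+\delta\log\delta+(1-\delta)\log(1-\delta),$$
which tends to $t$. ∎

### 4.2. The limit of the JKO criterion

The main theorem of [6] involves three finite convex functions on $\mathbb R^d$ vanishing at $0$:

- a radial, strictly convex, superlinear cost $h$ of class $C^1$;
- a radial function $H_1$, of class $C^1$ away from $0$;
- a superlinear function $H_2$.

For moduli $\sigma$ and $\omega$, it gives (1) with integrand $(H_1+H_2)(\nabla\log g)$, provided that
$$H_2(z)+H_2^*(v)\le\sigma(v)+|\nabla H_1(z)|\frac{\omega(v)}{|v|},\qquad v=\nabla h^*(z),\quad z\ne0.\tag{17}$$

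**Proposition 4.2.** *If (17) holds with $\sigma=|\cdot|^p/p$ and $\omega=\beta|\cdot|^p$, $\beta\le1$, then $H_1+H_2\ge\sigma^*$ everywhere.*

*Proof.* Consider
$$V_0(x)=x+\sigma(1-x)-1/p\qquad\text{on }[0,1].\tag{18}$$
It belongs to $\mathcal C_1$, since $V_0''(s)\ge m'(x-s)$ for $s\le x\le1$.

Fix a unit vector $\mathbf e$ and $L>0$, and let $V=L^pV_0(\cdot/L)$. Start from $x_0=L$, and define $x_k\in(0,x_{k-1})$ by
$$v_k:=x_{k-1}-x_k=|\nabla h^*(z_k\mathbf e)|,\qquad z_k=V'(x_k).$$
Such a point exists by continuity, and $x_k\downarrow0$ because $\nabla h^*$ vanishes only at $0$.

The two moduli give
$$V(x_{k-1})-V(x_k)\le z_{k-1}v_k-\sigma(v_k),\qquad\frac{\omega(v_k)}{v_k}\le z_{k-1}-z_k.$$
Young's inequality for $H_2$, condition (17) and the convexity of $H_1$ then yield
$$V(x_{k-1})-V(x_k)\le(H_1+H_2)(z_{k-1}\mathbf e)-(H_1+H_2)(z_k\mathbf e).$$
Summing over $k$, we get $(H_1+H_2)(L^{p-1}\mathbf e)\ge V(L)=\sigma^*(L^{p-1})$. ∎

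Thus no choice of cost in (17) yields the inequalities of Theorem 1.1, part 2.

## References

1. B. Andrews, J. Clutterbuck, Proof of the fundamental gap conjecture, *J. Amer. Math. Soc.* 24 (2011), 899–916.
2. Z. M. Balogh, A. Kristály, Sharp stability in hypercontractivity estimates and logarithmic Sobolev inequalities, arXiv:2508.21552.
3. F. Barthe, A. V. Kolesnikov, Mass transport and variants of the logarithmic Sobolev inequality, *J. Geom. Anal.* 18 (2008), 921–979.
4. S. G. Bobkov, N. Gozlan, C. Roberto, P.-M. Samson, Bounds on the deficit in the logarithmic Sobolev inequality, *J. Funct. Anal.* 267 (2014), 4110–4138.
5. S. G. Bobkov, M. Ledoux, From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities, *Geom. Funct. Anal.* 10 (2000), 1028–1052.
6. T. Caillet, F. Coudreuse, Generalized logarithmic Sobolev inequality by the JKO scheme, arXiv:2601.16620.
7. D. Cordero-Erausquin, Some applications of mass transport to Gaussian-type inequalities, *Arch. Ration. Mech. Anal.* 161 (2002), 257–269.
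8. D. Cordero-Erausquin, W. Gangbo, C. Houdré, Inequalities for generalized entropy and optimal transportation, *Contemp. Math.* 353 (2004), 73–94.
9. R. Eldan, J. Lehec, Y. Shenfeld, Stability of the logarithmic Sobolev inequality via the Föllmer process, *Ann. Inst. H. Poincaré Probab. Statist.* 56 (2020).
10. I. Gentil, From the Prékopa–Leindler inequality to modified logarithmic Sobolev inequality, arXiv:0710.5025.
11. R. Kannan, L. Lovász, M. Simonovits, Isoperimetric problems for convex bodies and a localization lemma, *Discrete Comput. Geom.* 13 (1995), 541–559.
12. A. Kristály, A. Pîrvuceanu, Quantitative stability for Bakry–Émery log-Sobolev and Talagrand inequalities, arXiv:2608.07996.
13. L. Lovász, M. Simonovits, Random walks in a convex body and an improved volume algorithm, *Random Structures Algorithms* 4 (1993), 359–412.
14. E. Milman, S. Sodin, An isoperimetric inequality for uniformly log-concave measures and uniformly convex bodies, arXiv:math/0703857.
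15. D. Wu, C. Zhang, $L^q$-log-Sobolev and $L^q$-Poincaré inequalities via $\beta$-concentration, arXiv:2612.50879.

## Appendix A. A potential with prescribed contact

*Proof of Lemma 3.3.* We perturb the potential $V_0$ of (18). It satisfies $V_0''(s)=(p-1)(1-s)^{p-2}$, and its function $N(1,\cdot)$ vanishes identically.

**Construction.** Fix $\delta\in(0,1/4]$ such that $V_0''\le4^{2-p}/2$ on $[1-\delta,1]$. Increasing $\beta<1$ if necessary, assume that
$$\beta(p-1)>1,\qquad\beta(1+\delta)^{p-2}>1.$$
Let $\zeta:[0,1]\to[0,1]$ be smooth, equal to $0$ on $[0,1/4]$ and to $1$ on $[1/2,1]$. Set
$$V=V_0+\psi,\qquad\psi=(1-\zeta)\psi_0+\zeta\psi_1,$$
where $\psi_i(i)=\psi_i'(i)=0$. For small $0<\tau\le\varepsilon$, the second derivatives are chosen as follows.

- $\psi_0''$ is smooth and positive, with $\psi_0''(0)=\Lambda-(p-1)>p-2$ and $\int_0^1\psi_0''\le\varepsilon$.
- $\psi_1''$ is smooth on $[0,1)$ and equals $\varepsilon$ on $[0,1-\tau]$. On $[1-\tau,1]$ it satisfies $\varepsilon\le\psi_1''(s)\le(2s-1)^{p-2}-V_0''(s)$, with equality on the right near $s=1$.

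Then $V$ is smooth on $[0,1]$ and has the required derivatives at $0$ and $1$. We have $\psi''>0$ outside $[1/4,1/2]$, and $\psi''\ge-C\varepsilon$ on that interval. Fix $\varepsilon\le4^{2-p}/2$ so small that $V''>\beta V_0''$ on $[0,1]$, and fix $\psi_0$. The monotonicity inequality now holds strictly for distinct points of $[0,1]$.

**The modulus of convexity.** For $0\le y<x\le1$,
$$N(y,x)=\int_y^x(x-s)V''(s)\,ds-\sigma(x-y)\ge\big(\beta(p-1)-1\big)\sigma(x-y)>0.$$
We claim that also
$$N(x,y)=\int_y^x(s-y)\big(V''(s)-m'(x-s)\big)\,ds>0$$
unless $(x,y)=(1,0)$. If $x\le1-\delta$, this follows from $1-s\ge(1+\delta)(x-s)$. If $y\ge1/2$, it follows from $V''>V_0''$.

In the remaining case $y\le1/2$ and $x\ge1-\delta$. Since $N(1,y)=\psi(y)$,
$$N(x,y)=\psi(y)+\int_x^1(s-y)\big((s-y)^{p-2}-V''(s)\big)\,ds.$$
For $s\le1-\tau$ the integrand is non-negative, because $V''(s)\le4^{2-p}$. For $s\ge1-\tau$ we have $V''(s)\le(2s-1)^{p-2}$, so the integrand can be negative only if $1-s<y$. The integral of its negative part is therefore at most $\tau$. As $y\to0$ it is also at most $(p-2+o(1))y^2/2$, uniformly in $\tau$.

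On the other hand,
$$\psi(y)\ge(1-\zeta(y))\psi_0(y)+\zeta(y)\,\varepsilon(1-y)^2/2.$$
This lower bound does not depend on $\tau$, is positive on $(0,1/2]$, and is equivalent to $\psi_0''(0)y^2/2$ at $0$. Since $\psi_0''(0)>p-2$, a small $\tau$ gives $N(x,y)>0$ for all $y\in(0,1/2]$. For $y=0$ the integrand is positive on $[1-\tau,1)$. This proves the claim.

**Extension.** At $(1,0)$ the function $N$ and its gradient vanish, and its Hessian is
$$\begin{pmatrix}p-2&p-2\\p-2&\Lambda-(p-1)\end{pmatrix},$$
which is positive definite. Extend $V$ smoothly to a slightly larger interval. Then $N\ge0$ near $(1,0)$. Both moduli hold near the diagonal, because $V''>0$ and $p>2$. All the remaining inequalities are strict on a compact set, so they persist if the enlargement is small. ∎
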